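\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,float}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}

\title{\bf How many other lab tests does it take to correct for informative
presence and observation in electronic health records?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In electronic health records (EHR), unmeasured health influences both whether a
patient visits (informative presence) and whether a test is ordered
(informative observation). Joint models correct the resulting bias through
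parametric assumptions. We show when the other lab tests recorded at the same
visits can replace those assumptions, and we determine how many are needed. We
consider a bounded biomarker measured at a bounded, patient-specific Poisson
rate. The rate may be related arbitrarily to the patient's mean level, but there
is no selection on fluctuations around that level. We construct a summary of
each record, together with a statistic whose mean bounds its bias. They yield
finite-sample confidence intervals for exposure effects, however uninformative
the other labs may be. Now suppose that the rate is bounded away from zero and
is a Lipschitz function of a low-dimensional mean profile of $K$ other labs,
observed with sub-Gaussian noise, with all links unknown. Then uniform root-$n$
estimation is possible if and only if $K$ grows at least as fast as some
positive power of $n$. When $K=n^{o(1)}$, the minimax error is
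$n^{-1/2}r^{(1/2+o(1))r}$, where $r=\log n/\log\max(K,\log n)$. For
$K=(\log n)^a$ with $a>1$, this is $n^{-(a-1)/(2a)+o(1)}$. Our intervals attain
these rates. If the time to the first measurement is conditionally exponential,
arbitrary feedback from the record to later care can be allowed. The root-$n$
threshold is then unchanged, and the exponent becomes $(a-1)/(2a+2)$.
\end{abstract}

\section{Introduction}

Biobanks linked to electronic health records (EHR) contain repeated values of
many laboratory tests. A laboratory-wide association study (LabWAS) takes these
tests one at a time, reduces each patient's values to a mean or another summary,
and regresses the summary on an exposure \citep{goldstein2020}. The values are
collected for clinical reasons. Poor health brings a patient to the clinic,
which is called \textit{informative presence} (IP), and prompts the clinician to
order a test, which is called \textit{informative observation} (IO). The
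resulting selection can be severe. In the Michigan Genomics Initiative cohort
studied by \citet{du2024}, only 40.8\% of 26,442 patients had any glucose value
in five years.

\citet{du2024} address IP and IO together with a joint model, EHRJoint. It uses
a gamma frailty for visits, a logistic model for test orders, and a linear link
from the frailty to the biomarker's random effects. \citet{yang2026} let test
orders depend on unmeasured health as well, through a shared Gaussian variable.
In both methods, the parametric form determines what is inferred about patients
who were never measured. \citet{du2024} study departures from their model by
simulation, where substantial bias can remain, and they note the absence of a
theoretical guarantee of robustness.

These methods leave part of the LabWAS data unused. All labs share one visiting
process, so the other tests ordered at a visit, and their results, carry
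information about the health that drives IP and IO. Two obstacles stand in the
way of using them. A patient who never visits has no other labs either, so one
cannot adjust for them as covariates. In addition, $K$ noisy labs locate a
patient's health only to within about $K^{-1/2}$. In a biobank this is far
larger than the sampling error $n^{-1/2}$.

This paper makes two contributions. First, we construct a per-patient summary
whose bias is of order $s$ in the error of a predicted measurement rate, for any
chosen even $s$. The bias is bounded by the mean of a second observable
statistic. This gives confidence intervals that require no frailty distribution,
no link function and no parametric model for test orders
(Theorem~\ref{thm:valid}). They require bounded values and rates, no selection
on a patient's momentary fluctuations, and one of two sampling models:
conditionally Poisson measurements, or a conditionally exponential wait for the
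first measurement followed by arbitrary feedback.

Second, we find the minimax error as a function of $n$ and $K$. Here we assume
that the rate is bounded away from zero and is a Lipschitz function of a
low-dimensional mean profile of the other labs, which is seen with sub-Gaussian
noise. With $K\le\log n$, no polynomial rate is attainable. With $K=(\log n)^a$
and $a>1$, the rate is polynomial and we give its exact exponent. Root-$n$
estimation is possible exactly when $K\ge n^a$ for some $a>0$, however small
(Theorems~\ref{thm:clt} and~\ref{thm:minimax}). Intervals that stay valid
without the profile assumption attain all of these rates.

Section~\ref{sec:methods} describes the framework, reviews earlier approaches
and presents the method. Section~\ref{sec:minimax} gives the minimax theory, and
Section~\ref{sec:conclusion} discusses recommendations and limitations. All
proofs are in Supplementary Sections S1--S5, which follow the references.

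\section{Methods}\label{sec:methods}

\subsection{Framework}

We observe $n$ independent and identically distributed patients over a common
window, scaled to $[0,1]$. Patients without visits are included, as they are in
an enrolled biobank cohort. Let $X$ contain the exposures and baseline
covariates. Let $H$ collect $X$ and all unmeasured patient-level
characteristics, with no restriction on its dimension or distribution.

The \textbf{visiting process} $N(t)$ counts visits, and the
\textbf{observation process} $R(t)$ indicates whether the target biomarker is
tested at a visit. We call a visit with $R(t)=1$ a \textit{measurement}. Write
$M=\int_0^1R(t)\,dN(t)$ for the number of measurements and $T$ for the time of
the first. Both processes enter through the patient's \textit{measurement rate}
$\lambda=\lambda(H)$. For example, if visits have intensity
$\eta(H)\,d\Lambda_0(t)$ and each is tested independently with probability
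$\omega(H)$, then $\lambda=\eta(H)\omega(H)\Lambda_0(1)$.

The \textbf{longitudinal process} supplies a value $Y_j$ at the $j$th
measurement. These values fluctuate around the patient's level $m=m(H)$. IP and
IO make $\lambda$ and $m$ dependent, possibly in a different way at each
exposure level.

Each measurement also comes with a \textbf{panel} $W_j\in[0,1]^K$ describing the
other labs at that visit. Its coordinates may be order indicators, or order
indicators multiplied by rescaled results.

Our target is
\[
 \theta=\E\{\psi(X)\,m\},\qquad |\psi|\le1,
\]
for a known contrast $\psi$. The choice $\psi=1$ gives the population mean. For
a balanced binary exposure $A\in\{-1,1\}$, the choice $\psi=A$ gives the
exposure effect. The regression coefficient
$\beta=\{\E(XX^\top)\}^{-1}\E(Xm)$ is a smooth function of such targets and of
fully observed moments.

\subsection{Existing approaches}

\noindent\textbf{Joint models.} \citet{liang2009}, \citet{du2024} and
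\citet{yang2026} specify a distribution for the frailty and its link to the
biomarker. \citet{zhao2012} leave the link unspecified while keeping a
semiparametric regression structure. We allow the whole joint law of
$(X,\lambda,m)$ to be unknown.

\medskip
\noindent\textbf{Weighting and sensitivity analysis.} Inverse intensity
weighting \citep{lin2004} requires the recorded history to explain the
dependence between visits and the outcome. \citet{smith2022} and \citet{yiu2023}
index departures from this requirement by a parameter that the analyst supplies.
Worst-case bounds \citep{manski1989} need no such parameter, but their width is
proportional to $\Prob(M=0)$ at every sample size.

\medskip
\noindent\textbf{Proxies for unmeasured variables.} A few proxies can identify
an effect under completeness conditions \citep{miao2018}. With many proxies, the
latent variable can be estimated and then adjusted for
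\citep{bai2006,feng2020,bonhomme2022}. In linear factor models, the usual
condition for ignoring the error of this step is $K/\sqrt n\to\infty$.
Assumption~\ref{ass:panel} below is of the kind used in the nonlinear part of
this literature. In our problem, however, the proxies can be missing together
with the outcome. This resembles capture--recapture with covariates seen only on
captured units \citep{huggins1989}.

\medskip
\noindent\textbf{Polynomial bias correction.} Signed polynomial weights are
classical for estimating unseen species \citep{good1956,wu2019}, and slow rates
in the absence of side information are familiar from that problem. The closest
precedent for our construction is \citet{eden2021}, who use a predictor of each
species' frequency to localize the polynomial. High-order insensitivity to an
estimated nuisance parameter also underlies \citet{robins2008} and
\citet{bonhomme2024}. We learn the predictor from the selected data, obtain an
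observable bound on the remaining bias, and determine the optimal dependence on
the number of proxies.

\subsection{Our proposal}

\subsubsection{Model specification and assumptions}

Fix known constants $L\ge10$ and $d\in\{1,2,\dots\}$, and let $K\ge3$. We write
$|\cdot|$ for the Euclidean norm and $\|w\|=K^{-1/2}|w|$ for $w\in\mathbb R^K$.
Positive constants $c$ and $C$ depend only on $L$ and $d$, and may change from
line to line.

\begin{assumption}\label{ass:sampling}
The rate satisfies $0\le\lambda\le L$. Given $H$, a generic measurement $(W,Y)$
satisfies $|Y|\le1$ and $\E(Y\mid W,H)=m$. One of the following holds
conditionally on $H$.
\begin{itemize}
\item \textbf{Model 1 (no feedback).} $M$ is Poisson with mean $\lambda$. Given
$M$, the measurements, listed in random order, are independent copies of
$(W,Y)$.
\item \textbf{Model 2 (arbitrary feedback).} $T$ is exponential with rate
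$\lambda$, and $M=0$ if $T>1$. The first measurement $(W_1,Y_1)$ is a copy of
$(W,Y)$ independent of $T$. The record after time $T$ is unrestricted.
\end{itemize}
\end{assumption}

\begin{assumption}\label{ass:panel}
There is a health factor $U=U(H)$ such that $\lambda=\lambda(U)\ge1/L$ and the
profile $p(U)=\E(W\mid U)$ has the following properties.
\begin{itemize}
\item[(a)] $\E[\exp\{v^\top(W-p(U))\}\mid U]\le\exp(L|v|^2)$ for all
$v\in\mathbb R^K$.
\item[(b)] For each $\varepsilon\in(0,1]$, the range of $U$ has a measurable
partition into at most $L\varepsilon^{-d}$ cells, with
$\|p(u)-p(u')\|\le\varepsilon$ within each cell.
\item[(c)] $|\lambda(u)-\lambda(u')|\le L\|p(u)-p(u')\|$ for all $u,u'$.
\end{itemize}
\end{assumption}

For $\nu\in\{1,2\}$, let $\mathcal P_\nu$ be the set of laws that satisfy
Assumption~\ref{ass:sampling} with Model $\nu$. Let
$\mathcal Q_\nu\subset\mathcal P_\nu$ contain those that also satisfy
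Assumption~\ref{ass:panel}.

The condition $\E(Y\mid W,H)=m$ says that measurements are unbiased for the
patient's own level and that the panel does not predict the fluctuation around
it. Apart from boundedness, Model~1 contains the EHRJoint model for the target
biomarker with time-invariant covariates and a common window. In that model $m$
is the patient's mean trajectory averaged against the baseline intensity, and
the slopes in $\beta$ are the fixed effects. Random exposure slopes and
unmeasured drivers of test orders are allowed. Model~2 lets an abnormal result
trigger further visits, tests or treatment. In return, it requires a known time
scale on which the first measurement has constant hazard, and a level that is
constant until then.

In Assumption~\ref{ass:panel}, part (a) holds when the labs are independent
given $U$. It concerns a single visit, so lab-specific random effects may
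persist across visits. Part (b) says that the profiles have dimension at most
$d$. Part (c) says that patients with similar profiles are measured at similar
rates. The functions $p$ and $\lambda$ and the law of $U$ are unknown, and no
smoothness is imposed on $m$.

A bounded covariate that affects $\lambda$ directly can be appended to the panel
in $K$ copies, which changes only constants. As an example, let $U$ consist of
such covariates and a frailty confined to a compact subinterval of $(0,\infty)$.
Let $\lambda$ and all coordinates of $p$ be uniformly Lipschitz in $U$. Then (b)
and (c) hold for suitable $L$ and $d$, provided a fixed fraction of the labs
have a mean that is monotone in the frailty with slope bounded away from zero.

\subsubsection{Parameter estimation and inference}

Let $g:[0,1]^K\to[1/L,L]$ be any predictor of a patient's rate from one panel,
and let $s\ge2$ be an even integer. We define a \textit{corrected summary}
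$\widetilde Y$ and a \textit{bias statistic} $\Phi$ for each patient. Under
Model~1, put $g_j=g(W_j)$ and
\begin{equation}\label{eq:model1}
 \widetilde Y=\sum_{k=1}^s(-1)^{k-1}\binom sk
   \sum_{j_1,\dots,j_k}\frac{Y_{j_1}}{g_{j_1}\cdots g_{j_k}},
 \qquad
 \Phi=1+\sum_{k=1}^s(-1)^k\binom sk
   \sum_{j_1,\dots,j_k}\frac1{g_{j_1}\cdots g_{j_k}}.
\end{equation}
The inner sums run over ordered tuples of distinct measurements. For $s=2$,
\[
 \widetilde Y=\sum_j\frac{Y_j}{g_j}\Big(2-\sum_{l\ne j}\frac1{g_l}\Big),
\]
so each value is weighted by an inverse predicted rate, and the patient's
remaining measurements correct the prediction. Under Model~2, put
$q=\exp\{-g(W_1)/s\}$ and
\begin{equation}\label{eq:model2}
 \Phi=(1-q)^{-s}\sum_{k=0}^s\binom sk(-q)^{s-k}I(T>k/s),
 \qquad \widetilde Y=Y_1(1-\Phi).
\end{equation}
In both models a patient with no measurement has $\widetilde Y=0$ and $\Phi=1$,
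so no panel is needed for that patient.

Split the patients into three parts of size $n'=n/3$, taking $n$ to be a
multiple of three for simplicity. The first two parts are used to choose $g$.
Let $\widehat\theta$ and $\overline\Phi$ be the averages of
$\psi(X)\widetilde Y$ and $\Phi$ over the third. For fixed $g$, define
\[
 D_s(g)=\E\Phi,\qquad v_s=(5L^2)^s s^{\nu s/2}.
\]

\begin{theorem}\label{thm:valid}
Under Assumption~\ref{ass:sampling}, the following hold for every predictor $g$
and every even $s\ge2$.
\begin{itemize}
\item[(a)] $\E(\Phi\mid H)\ge0$ and
$\E(\widetilde Y\mid H)=m\{1-\E(\Phi\mid H)\}$.
\item[(b)] For every contrast $\psi$,
\[
 \big|\E\{\psi(X)\widetilde Y\}-\theta\big|\le D_s(g)
 \le C^s\,\E|g(W)-\lambda|^s .
\]
\item[(c)] $\E\widetilde Y^2$ and $\E\Phi^2$ are at most $v_s^2$. If $g$ and $s$
are chosen from the first two parts, then for every $n$ the interval
\begin{equation}\label{eq:ci}
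 \widehat\theta\pm\Big\{\max(\overline\Phi,0)+2v_s\sqrt{2/(\alpha n')}\Big\}
\end{equation}
contains $\theta$ with probability at least $1-\alpha$.
\end{itemize}
\end{theorem}

The proof is in Supplementary Section S1. Neither positivity of $\lambda$ nor
Assumption~\ref{ass:panel} is needed. A poor predictor, or a group of patients
who would never be tested, lengthens the interval through $\overline\Phi$ and
leaves its coverage intact.

We next construct a predictor. Let $\mathcal I$ be the set of patients in the
first part with $M\ge1$. Put $V=M$ under Model~1 and $V=T$ under Model~2. Then
$\E(V\mid H,M\ge1)=\mu(\lambda)$, where respectively
\[
 \mu(x)=\frac{x}{1-e^{-x}}
 \qquad\text{and}\qquad
 \mu(x)=\frac1x-\frac1{e^x-1}.
\]
With $\varepsilon_n=\max\{K^{-1/4},n^{-1/(16d)}\}$, define the neighbors of a
panel $w$ by
\begin{equation}\label{eq:neighbors}
 \mathcal N(w)=\Big\{i\in\mathcal I:\ 
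 \max_{l\in\mathcal I\setminus\{i\}}
 K^{-1}\big|(w-W_{i1})^\top W_{l1}\big|\le3\varepsilon_n\Big\}.
\end{equation}
This way of comparing two noisy vectors through third parties follows
\citet{zhang2017}. Let $g_0(w)$ be the point of $[1/L,L]$ at which $\mu$ is
closest to the average of $V_i$ over $\mathcal N(w)$. Set $g_0(w)=1$ if
$|\mathcal I|<2$ or $\mathcal N(w)$ is empty.

\begin{algorithm}[H]
\caption{Estimation procedure}
\begin{algorithmic}[1]
\STATE On the first part, construct $g_0$ from \eqref{eq:neighbors}.
\STATE If $K$ is at least a fixed power of $n$, take $g=g_0$ and $s$ as in
Theorem~\ref{thm:clt}. For smaller $K$, choose $s$ and $g$ as in Supplementary
Section S4, by minimizing an estimate of $\E\Phi$ on the second part.
\STATE On the third part, compute $\widetilde Y$ and $\Phi$ from
\eqref{eq:model1} or \eqref{eq:model2}.
\STATE Report $\widehat\theta$ and the interval \eqref{eq:ci}, or regress
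$\widetilde Y$ on $X$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:clt}
Suppose $K\ge n^a$ for a fixed $a>0$. Take $g=g_0$ and a fixed even
$s\ge\max(6/a,24d)$. Then $\E D_s(g_0)=O(n^{-3/4})$, uniformly over
$\mathcal Q_\nu$.

Consider any sequence of laws in $\mathcal Q_\nu$ along which $X$ is bounded and
of fixed dimension, and both $\Var(Y\mid W,H)$ and the eigenvalues of
$\E(XX^\top)$ are bounded away from zero. Let $\widehat\beta$ be the least
squares coefficient of $\widetilde Y$ on $X$ in the third part, and let
$\widehat\Sigma$ be its sandwich covariance estimate. Then
$\widehat\beta-\beta=O_p(n^{-1/2})$ and
\[
 \widehat\Sigma^{-1/2}(\widehat\beta-\beta)\xrightarrow{d}\mathcal N(0,I).
\]
\end{theorem}

The proof is in Supplementary Sections S2 and S3. This estimator is computable
in polynomial time, and it keeps the LabWAS format of one summary per patient
followed by an ordinary regression.

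\section{The number of labs required}\label{sec:minimax}

Raising the order $s$ reduces bias and increases variance. Our main result shows
that the best balance between the two cannot be improved by any other method, to
the accuracy stated below. Define
\[
 \mathcal R_\nu(n,K)=\inf_{\widehat\theta}\ \sup_{P\in\mathcal Q_\nu}
 \E_P|\widehat\theta-\theta|,
\]
where estimators may use the entire record, including visit times and visits
without a measurement. The supremum includes the distribution of the observed
variable $\psi(X)\in[-1,1]$. Let $\overline K=\max(K,\log n)$, and let $r>0$
solve
\begin{equation}\label{eq:r}
 r\{\log\overline K+(\nu-1)\log r\}=\log n .
\end{equation}
Under Model~1 this is $r=\log n/\log\overline K$.

\begin{theorem}\label{thm:minimax}
Fix $L$, $d$, $\nu\in\{1,2\}$ and $\alpha\in(0,1/2)$. Let $n\to\infty$ with
$K=K_n\ge3$.
\begin{itemize}
\item[(a)] If $r$ is bounded, then $\mathcal R_\nu(n,K)\asymp n^{-1/2}$.
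\item[(b)] If $r\to\infty$, then
\[
 \mathcal R_\nu(n,K)=n^{-1/2}\exp\Big\{\Big(\frac\nu2+o(1)\Big)\,r\log r\Big\}.
\]
\item[(c)] The same expressions give the smallest worst-case expected length
over $\mathcal Q_\nu$ of a confidence interval of level $1-\alpha$. This holds
whether coverage is required only on $\mathcal Q_\nu$ or on all of
$\mathcal P_\nu$.
\end{itemize}
In particular, $\mathcal R_\nu(n,K)=O(n^{-1/2})$ if and only if
$\liminf_n\log K/\log n>0$. The lower bounds already hold for the effect of a
balanced binary exposure, with $p$, $\lambda$ and the law of $U$ known.
\end{theorem}

The upper bounds are proved in Supplementary Section S4 and the lower bounds in
Section S5. \textbf{Table~\ref{tab:rates}} lists the cases obtained by solving
\eqref{eq:r}.

\begin{table}[H]
\centering
\small
\caption{Minimax error under Assumptions~\ref{ass:sampling}
and~\ref{ass:panel}. In the third row the error is of strictly larger order
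than $n^{-1/2}$.}
\label{tab:rates}
\begin{tabular}{lcc}
\toprule
Number of other labs & Model 1 & Model 2\\
\midrule
$K\le\log n$ & $n^{-o(1)}$ & $n^{-o(1)}$\\
$K\asymp(\log n)^a$, $a>1$ & $n^{-(a-1)/(2a)+o(1)}$ & $n^{-(a-1)/(2a+2)+o(1)}$\\
$\log\log n\ll\log K\ll\log n$ & $n^{-1/2+o(1)}$ & $n^{-1/2+o(1)}$\\
$K\ge n^a$, $a>0$ & $n^{-1/2}$ & $n^{-1/2}$\\
\bottomrule
\end{tabular}
\end{table}

The formula can be read as follows. The error of a good predictor has $s$th
moment of roughly $(s/K)^{s/2}$, which is the bias at order $s$. The standard
error is roughly $s^{\nu s/2}n^{-1/2}$. These are equal at $s=r$. Thus, on the
logarithmic scale, unknown IP and IO inflate the squared error by a factor of
$r!$ without feedback and $(r!)^2$ with feedback, each with its own value of
$r$.

\section{Conclusion and Recommendations}\label{sec:conclusion}

We have determined how far the other labs in a LabWAS can replace parametric
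assumptions about IP and IO, under Assumptions~\ref{ass:sampling}
and~\ref{ass:panel}.

\medskip
\noindent\textbf{\underline{When other labs help}}

They help when they reveal how often a patient tends to be measured. They need
not predict the target biomarker, and their number can be far smaller than
$\sqrt n$. With few labs, Theorem~\ref{thm:minimax} rules out any polynomial
rate in this model. A root-$n$ interval from an analysis of one lab therefore
owes its precision to additional assumptions.

\medskip
\noindent\textbf{\underline{The importance of reporting the bias statistic}}

We recommend reporting $\overline\Phi$ for each biomarker. Under
Assumption~\ref{ass:sampling}, its mean bounds the bias for every contrast at
once. Competing predictors, including ones built from a fitted joint model, can
be compared by this bound on held-out patients.

\medskip
\noindent\textbf{\underline{Limitations and extensions}}

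Assumption~\ref{ass:sampling} excludes testing triggered by the current
fluctuation of the biomarker, such as the threshold scenario of \citet{du2024}.
The bias statistic does not protect against this, or against failure of the
chosen sampling model. Assumption~\ref{ass:panel} excludes rates near zero and
components of the rate that leave no trace in the other labs. In those cases
\eqref{eq:ci} remains valid but may be long. The lower bounds concern the worst
case over Lipschitz links and persistent panel noise, and fewer labs may suffice
in smaller models.

Our results are theoretical, and we have not evaluated the method on simulated
or real data. The constant $v_s$ and the order required in
Theorem~\ref{thm:clt} are conservative. When $K=n^{o(1)}$, the predictor that
attains the sharp rate uses an exhaustive search. A fast version of that step,
and an extension to health that changes during follow-up, remain open.

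\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}{\Large\bf Supplementary Materials}\end{center}

\section{Proof of Theorem \ref{thm:valid}}

Define the relative prediction error
\[
 \Delta=
 \begin{cases}
 \E\{1-\lambda/g(W)\mid H\}&\text{under Model 1},\\
 1-\lambda/g(W)&\text{under Model 2}.
 \end{cases}
\]
It does not depend on $s$, and $|\Delta|\le L^2$. Along with the theorem we
prove that
\begin{equation}\label{eq:compare}
 e^{-Ls}\,\E\Delta^s\le D_s(g)\le e^{Ls}\,\E\Delta^s,
 \qquad
 \E\Delta^s\le L^s\,\E|g(W)-\lambda|^s .
\end{equation}
The last inequality follows from $g\ge1/L$ and Jensen's inequality.

\medskip
\noindent\textbf{Model 1.} There are $(M)_k=M(M-1)\cdots(M-k+1)$ ordered
$k$-tuples of distinct measurements, and $\E\{(M)_k\mid H\}=\lambda^k$. Also
$\E\{Y/g(W)\mid H\}=m\,\E\{1/g(W)\mid H\}$. The two inner sums in
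\eqref{eq:model1} therefore have conditional means $m(1-\Delta)^k$ and
$(1-\Delta)^k$. By the binomial theorem,
\[
 \E(\Phi\mid H)=\Delta^s\ge0,\qquad \E(\widetilde Y\mid H)=m(1-\Delta^s).
\]
This proves (a) and \eqref{eq:compare}. Both $|\widetilde Y|$ and $|\Phi|$ are
at most $\sum_{k=0}^s\binom skL^k(M)_k$. Counting pairs of tuples by their
overlap gives
\[
 \E\{(M)_k^2\mid H\}=\sum_{j=0}^k\binom kj^2j!\,\lambda^{2k-j}
 \le4^kk!\,L^{2k}.
\]
By Minkowski's inequality, the $L^2$ norms of $\widetilde Y$ and $\Phi$ are at
most $(1+2L^2)^s\sqrt{s!}\le v_s$.

\medskip
\noindent\textbf{Model 2.} When $T>1$, \eqref{eq:model2} gives $\Phi=1$ for
every $q$. We may therefore regard $(W_1,Y_1)$ as drawn for every patient,
independently of $T$ given $H$. Put $\varphi(x)=1-e^{-x/s}$. Since
$\Prob(T>k/s\mid H)=e^{-\lambda k/s}$,
\[
 \E(\Phi\mid H,W_1)=\Big(\frac{e^{-\lambda/s}-q}{1-q}\Big)^s
 =\Big\{\frac{\varphi(g(W_1))-\varphi(\lambda)}{\varphi(g(W_1))}\Big\}^s\ge0 .
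\]
Together with $\E(Y_1\mid H,W_1,T)=m$, this proves (a). We have $\varphi(0)=0$
and $e^{-L}\le s\varphi'\le1$ on $[0,L]$. Hence the expression in braces equals
$1-\lambda/g(W_1)$ times a factor in $[e^{-L},e^L]$, which proves
\eqref{eq:compare}. Finally, $1-q\ge1/(2Ls)$, so $|\Phi|\le(4Ls)^s$ and
$|\widetilde Y|\le1+(4Ls)^s\le v_s$.

\medskip
\noindent\textbf{Bias and coverage.} By (a), the bias equals
$-\E\{\psi(X)\,m\,\E(\Phi\mid H)\}$. Since $|\psi m|\le1$ and
$\E(\Phi\mid H)\ge0$, its absolute value is at most $D_s(g)$. With
\eqref{eq:compare} this gives (b). Now condition on the first two parts. By
Chebyshev's inequality, with probability at least $1-\alpha$ both
$\widehat\theta$ and $\overline\Phi$ lie within $v_s\sqrt{2/(\alpha n')}$ of
their means. On that event \eqref{eq:ci} contains $\theta$. \qed

\section{Accuracy of the neighbor predictor}

\begin{lemma}\label{lem:pilot}
Suppose Assumptions~\ref{ass:sampling} and~\ref{ass:panel} hold and
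$K\ge(\log n)^3$. Let $(H,W)$ belong to a new patient with rate $\lambda$. There
is a constant $C_0=C_0(L,d)\ge1$ such that, with
$\delta_n=C_0\varepsilon_n^{1/2}$,
\[
 \Prob\{|g_0(W)-\lambda|>\delta_n\}\le Cn^{-3/4}.
\]
The probability is over both the new patient and the first part of the sample.
\end{lemma}

\begin{proof}
We may take $n$ large. Write $\varepsilon=\varepsilon_n$,
$\langle x,y\rangle=x^\top y/K$, $p=p(U)$, $p_i=p(U_i)$ and $W_i=W_{i1}$. Given
$H_i$, membership of $\mathcal I$ is independent of the panel and has
probability $1-e^{-\lambda(U_i)}$, a function of $U_i$ alone. Thus
Assumption~\ref{ass:panel}(a) holds for $W_i$ given $U_i$ and $i\in\mathcal I$.

\emph{Inner products.} For different patients,
\[
 \langle W_i,W_l\rangle-\langle p_i,p_l\rangle
 =\langle W_i-p_i,W_l\rangle+\langle p_i,W_l-p_l\rangle .
\]
By Assumption~\ref{ass:panel}(a), this exceeds $\varepsilon$ in absolute value
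with probability at most $4\exp(-cK\varepsilon^2)$. Here
$K\varepsilon^2\ge\sqrt K\ge(\log n)^{3/2}$. Outside an event of probability
$O(n^{-1})$, the error is therefore at most $\varepsilon$ for all pairs,
including pairs that involve the new patient.

\emph{Cell counts.} Take the partition in Assumption~\ref{ass:panel}(b). It has
$J\le L\varepsilon^{-d}\le Ln^{1/16}$ cells. A cell of probability $\pi$
contains a binomial number of members of $\mathcal I$, with mean at least
$cn\pi$. The cells with $cn\pi<2n^{1/8}$ have total probability at most
$CJn^{-7/8}\le Cn^{-3/4}$. Applying Chernoff's bound to the others, the new
patient's cell contains at least $n^{1/8}$ members of $\mathcal I$, outside an
event of probability $O(n^{-3/4})$.

\emph{Neighbors.} Work outside these two events. A member $i$ of the new
patient's cell satisfies
$|\langle W-W_i,W_l\rangle|\le\|p-p_i\|+2\varepsilon\le3\varepsilon$ for all
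$l\ne i$. Hence $|\mathcal N(W)|\ge n^{1/8}$.

Conversely, every neighbor $i$ satisfies
$|\langle p-p_i,p_l\rangle|\le5\varepsilon$ for all $l\ne i$. Suppose $i$ is not
the only member of $\mathcal I$ in its cell. Choose $l'\ne i$ in that cell and
$l\ne i$ in the new patient's cell. Since $\|p-p_i\|\le1$,
\[
 \|p-p_i\|^2
 =\big\langle p-p_i,\ (p-p_l)+p_l-p_{l'}+(p_{l'}-p_i)\big\rangle
 \le12\varepsilon .
\]
Assumption~\ref{ass:panel}(c) gives
$|\lambda_i-\lambda|\le C\sqrt\varepsilon$. At most $J$ neighbors are alone in
their cells, and their share of $\mathcal N(W)$ is at most
$Ln^{-1/16}\le L\varepsilon$. So the average of $\mu(\lambda_i)$ over
$\mathcal N(W)$ is within $C\sqrt\varepsilon$ of $\mu(\lambda)$.

\emph{Averaging.} Condition on $\mathcal I$, all $H_i$, the panels $W_i$, and
$(H,W)$. This fixes $\mathcal N(W)$. The $V_i$, $i\in\mathcal I$, are then
independent and uniformly sub-exponential, with means $\mu(\lambda_i)$. By
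Bernstein's inequality, their average over $\mathcal N(W)$ is within
$\sqrt\varepsilon$ of its mean, except with probability
$2\exp(-cn^{1/8}\varepsilon)\le2\exp(-cn^{1/16})$.

Finally, $\mu$ is the mean of the sufficient statistic in a nondegenerate
exponential family with natural parameter $\log\lambda$ or $-\lambda$. Its
derivative is therefore continuous and nonzero on $[1/L,L]$. Inverting $\mu$
proves the lemma.
\end{proof}

\section{Proof of Theorem \ref{thm:clt}}

By Theorem~\ref{thm:valid}(b) and Lemma~\ref{lem:pilot},
\[
 \E D_s(g_0)\le C^s(\delta_n^s+n^{-3/4})=O(n^{-3/4}),
\]
because $\delta_n\le C_0\max\{n^{-a/8},n^{-1/(32d)}\}$ and
$s\ge\max(6/a,24d)$.

Put $\zeta=X(\widetilde Y-X^\top\beta)$. With sums over the third part,
\[
 \widehat\beta-\beta=\Big(\sum_iX_iX_i^\top\Big)^{-1}\sum_i\zeta_i .
\]
Given $g_0$, the $\zeta_i$ are independent and identically distributed. Their
mean is $-\E\{Xm\,\E(\Phi\mid H)\}$, which is $O\{D_s(g_0)\}=o_p(n^{-1/2})$.
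Since $s$ is fixed, the bounds on $|\widetilde Y|$ in Section S1 show that their
fourth moments are uniformly bounded.

Their covariance is also bounded below. Under Model~1,
$\widetilde Y=sY_1/g_0(W_1)$ on $\{M=1\}$. Under Model~2,
$\widetilde Y=Y_1(1-q)^{-s}$ on $\{1-1/s<T\le1\}$. In each case the conditional
probability of the event given $H$, and the coefficient of $Y_1$, are bounded
away from zero. The lower bound on $\Var(Y\mid W,H)$ thus gives one on
$\Var(\widetilde Y\mid H)$. For a unit vector $v$ we then use
$\Var(v^\top\zeta)\ge\E\{(v^\top X)^2\Var(\widetilde Y\mid H)\}$.

Lyapunov's theorem now applies conditionally on $g_0$. The same moment bounds
give $\widehat\beta-\beta=O_p(n^{-1/2})$ and consistency of both factors of the
sandwich estimate. Slutsky's lemma completes the proof. \qed

\section{Upper bounds in Theorem \ref{thm:minimax}}

By Theorem~\ref{thm:valid}, the interval \eqref{eq:ci} has the required coverage
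on $\mathcal P_\nu$. Its expected length and $\E|\widehat\theta-\theta|$ are both
at most a constant, depending on $\alpha$, times
\begin{equation}\label{eq:risk}
 \E D_s(g)+v_sn^{-1/2}.
\end{equation}
If $r$ is bounded, then $K\ge n^a$ for some $a>0$ and all large $n$. By
Theorem~\ref{thm:clt}, \eqref{eq:risk} is $O(n^{-1/2})$.

Now let $r\to\infty$, so that $K=n^{o(1)}$. If $K<\log n$, then \eqref{eq:r}
gives $\nu r\log r=(1+o(1))\log n$. The estimator $0$ and the interval $[-1,1]$
then attain the stated bound. We may therefore assume $K\ge\log n$.

Let $s_0$ be the smallest even integer such that
\begin{equation}\label{eq:s0}
 s_0\{\log(K/\log K)+(\nu-1)\log s_0\}\ge\log n .
\end{equation}
Comparison with \eqref{eq:r} shows that $s_0=(1+o(1))r$. Put
\[
 s=s_0+2d+8,\qquad \rho=s_0^{\nu s_0/2}n^{-1/2}.
\]
We select the predictor at order $s_0$ and use it at order $s$.

\medskip
\noindent\textbf{Step 1: a finite class containing a good predictor.}
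Let $J=\lfloor LK^{d/2}\rfloor$. Consider lists of $J$ prototypes
$\pi_j\in\{0,1/K,\dots,1\}^K$, each labeled with one of $K+1$ equally spaced
values from $1/L$ to $L$. A list defines a predictor that returns the label of
the nearest prototype, with ties broken by index. The class $\mathcal G_0$ of
these predictors satisfies
\[
 \log|\mathcal G_0|\le J(K+1)\log(K+1)\le CK^{d/2+2}.
\]

Apply Assumption~\ref{ass:panel}(b) with $\varepsilon=K^{-1/2}$ and choose a
point $u_j$ in each cell. Round $p(u_j)$ and $\lambda(u_j)$ to the two grids,
repeating entries if there are fewer than $J$ cells. This defines
$g^*\in\mathcal G_0$.

Condition on $U$. The prototype $\pi$ of its cell satisfies $|\pi-p(U)|\le2$. If
the nearest prototype to $W$ is $\widehat\pi$, then
$|\widehat\pi-\pi|^2\le2(W-\pi)^\top(\widehat\pi-\pi)$. Therefore
\[
 |\widehat\pi-\pi|\le4+2\max_{j:\,\pi_j\ne\pi}
 \frac{|\{W-p(U)\}^\top(\pi_j-\pi)|}{|\pi_j-\pi|},
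\]
where an empty maximum is zero. By Assumption~\ref{ass:panel}(a), the maximum
exceeds $x$ with probability at most $2J\exp\{-x^2/(4L)\}$. Its $L^{s_0}$ norm is
thus at most $C(s_0+\log K)^{1/2}$. Assumption~\ref{ass:panel}(c) gives
$|g^*(W)-\lambda|\le CK^{-1/2}(1+|\widehat\pi-\pi|)$. Using \eqref{eq:s0},
\begin{equation}\label{eq:oracle}
 \E|g^*(W)-\lambda|^{s_0}\le\Big(\frac{Cs_0\log K}{K}\Big)^{s_0/2}
 \le C^{s_0}\rho .
\end{equation}

\medskip
\noindent\textbf{Step 2: restricting the class.}
If $K<(\log n)^3$, put $\mathcal G=\mathcal G_0$. Otherwise, obtain $\mathcal G$
by truncating each member of $\mathcal G_0$, pointwise in $w$, to
$[g_0(w)-\delta_n,\,g_0(w)+\delta_n]$. The truncated predictors still take values
in $[1/L,L]$. On the event
\[
 \mathcal E=\{|g_0(W)-\lambda|\le\delta_n\},
\]
truncation cannot increase the distance from $\lambda$. In both cases,
\eqref{eq:compare}, \eqref{eq:oracle} and, where needed, Lemma~\ref{lem:pilot}
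give
\[
 \E\min_{g\in\mathcal G}D_{s_0}(g)\le C^{s_0}(\rho+n^{-3/4})\le C^{s_0}\rho .
\]

\medskip
\noindent\textbf{Step 3: selecting the predictor.}
We use the standard median-of-means device. Divide the second part into
$b=\lceil8\log(n|\mathcal G_0|)\rceil$ blocks of size $\lfloor n'/b\rfloor$.
Since $\log n\le K$, we have $b\le CK^{d/2+2}=n^{o(1)}$. Estimate $D_{s_0}(g)$ by
the median of the block averages of $\Phi$, computed at order $s_0$. Let
$\widehat g$ minimize this estimate over $\mathcal G$.

By Chebyshev's inequality, each block average is within $Cv_{s_0}\sqrt{b/n}$ of
$D_{s_0}(g)$ with probability at least $3/4$. By Hoeffding's inequality, the
median is that close except with probability $e^{-b/8}$. So all the estimates
are that close with probability at least $1-1/n$. Since $D_{s_0}(g)\le C^{s_0}$
always,
\begin{equation}\label{eq:selected}
 \E D_{s_0}(\widehat g)\le C^{s_0}K^{d/4+1}\rho .
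\end{equation}

\medskip
\noindent\textbf{Step 4: removing the cost of selection.}
Let $\Delta$ be the relative error of $\widehat g$, and take expectations over
the first two parts as well as a new patient.

Suppose $K\ge(\log n)^3$. Because $K=n^{o(1)}$, we have
$\delta_n=C_0K^{-1/8}$ for large $n$. On $\mathcal E$,
$|\widehat g(W)-\lambda|\le2\delta_n$, so
\[
 |1-\lambda/\widehat g(W)|\le2L\delta_n+L^2I(\mathcal E^c).
\]
Under Model~2 the left side is $|\Delta|$. Under Model~1, take its conditional
expectation given $H$ and the first two parts. In either case, Markov's
inequality and Lemma~\ref{lem:pilot} give
\[
 \Prob(|\Delta|>4L\delta_n)\le Cn^{-3/4}/\delta_n\le Cn^{-1/2}.
\]
It follows that
\[
 \E\Delta^s\le(4L\delta_n)^{2d+8}\,\E\Delta^{s_0}+CL^{2s}n^{-1/2}.
\]
Now $\delta_n^{2d+8}\le CK^{-d/4-1}$, which cancels the factor in
\eqref{eq:selected}. Using \eqref{eq:compare} at both orders, we obtain
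$\E D_s(\widehat g)\le C^s\rho$.

Suppose instead that $K<(\log n)^3$. Then $|\Delta|\le L^2$, \eqref{eq:compare}
and \eqref{eq:selected} give $\E D_s(\widehat g)\le C^s(\log n)^C\rho$. In this
range $r\log r\asymp\log n$, so $(\log n)^C=\exp\{o(r\log r)\}$.

Since $s_0$ and $s$ are both $(1+o(1))r$, in either case \eqref{eq:risk} is at
most $n^{-1/2}\exp\{(\nu/2+o(1))r\log r\}$, uniformly over $\mathcal Q_\nu$.
\qed

\section{Lower bounds in Theorem \ref{thm:minimax}}

We use two laws whose rate oscillates too rapidly for the panel to resolve, and
bound their distance by moving a contour. Complex-analytic lower bounds for
related extrapolation problems appear in \citet{polyanskiy2019}.

\medskip
\noindent\textbf{Step 1: a family of laws.}
Let $U$ be uniform on $\mathbb R/2\pi\mathbb Z$. For an integer $F\ge2$, put
\[
 \lambda(u)=1+F^{-1}\cos(Fu),\qquad
 p_k(u)=\tfrac12+\tfrac14\cos(u-2\pi k/K),\quad k=1,\dots,K .
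\]
Given $U$, draw the coordinates of $W$ as independent Bernoulli variables with
means $p_k(U)$. This panel is part of $H$ and recurs at each of the patient's
visits. Let $A$ be an independent uniform sign, and take $\psi(X)=A$. For a
function $\sigma$ with $|\sigma|\le1$, draw a sign $Z$ with
$\E(Z\mid U,W,A)=\sigma(U)$. Put $m=AZ/2$, and obtain each $Y_j$ by adding
independent noise that is uniform on $[-1/2,1/2]$.

Under Model~1, visits form a homogeneous Poisson process of rate $\lambda(U)$.
Under Model~2, this process stops after its first point. Every visit is a
measurement. Call the resulting law $P_\sigma$. Its exposure effect is
$\theta=\E\sigma(U)/2$.

Each $P_\sigma$ belongs to $\mathcal Q_\nu$. Indeed, $1/2\le\lambda\le3/2$, and
Hoeffding's lemma gives Assumption~\ref{ass:panel}(a). For $K\ge3$,
\[
 \|p(u)-p(u')\|^2=|e^{iu}-e^{iu'}|^2/32 .
\]
A partition into at most $3/\varepsilon$ arcs gives (b). Since $\lambda$ is
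1-Lipschitz in arc length, (c) holds with constant $(\pi/2)\sqrt{32}<10$.

We will show that two of these laws, with effects $0$ and $\theta_1$, have
$n$-fold products at a small total variation distance $\tau$. Every estimator
then has risk at least $(1-\tau)|\theta_1|/2$ under one of them. An interval
that has level $1-\alpha$ under both contains both values with probability at
least $1-2\alpha-\tau$ under the first. Its expected length there is at least
$(1-2\alpha-\tau)|\theta_1|$.

Taking $\sigma=0$ and $\sigma$ equal to a small multiple of $n^{-1/2}$ gives
lower bounds of order $n^{-1/2}$, even if $Z$ is observed for everyone. This
settles the case of bounded $r$. From now on $r\to\infty$.

\medskip
\noindent\textbf{Step 2: choice of parameters.}
Fix $\kappa\in(0,1)$ and set
\[
 s=\lfloor(1-\kappa)r\rfloor,\qquad
 F=\lceil e^3n^{1/(2s)}s^{-\nu/2}\rceil,\qquad
 \Gamma=s^{\nu/2}F,\qquad y=F^{-1}\log\Gamma .
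\]
For large $n$ we have $1\le s\le r\le\log n\le\overline K$. By \eqref{eq:r},
$n^{1/s}\ge n^{1/r}=\overline Kr^{\nu-1}\ge s^\nu$. Hence $F\ge2$,
$\Gamma\to\infty$, and
\begin{equation}\label{eq:Gamma}
 e^3n^{1/(2s)}\le\Gamma\le2e^3n^{1/(2s)} .
\end{equation}
For large $n$ we also have
$\Gamma^2/(\log\Gamma)^2\ge\Gamma^{2(1-\kappa)}\ge n^{1/r}
\ge\overline Ks^{\nu-1}$. Therefore
\begin{equation}\label{eq:y}
 y^2=\frac{s^\nu(\log\Gamma)^2}{\Gamma^2}\le\frac s{\overline K}\le1 .
\end{equation}

We compare $P_0$ with $P_\sigma$ for
\[
 \sigma(u)=\frac{\cos(sFu)}{2\lambda(u)} .
\]
The Fourier series of the Poisson kernel gives, for $0<x<1$,
\[
 \frac1{2\pi}\int_0^{2\pi}\frac{\cos(st)}{1+x\cos t}\,dt
 =\frac1{\sqrt{1-x^2}}\Big(\frac{-x}{1+\sqrt{1-x^2}}\Big)^s .
\]
Taking $x=1/F$ and using \eqref{eq:Gamma}, the effect under $P_\sigma$ satisfies
\begin{equation}\label{eq:gap}
 |\theta_1|\ge\tfrac14(2F)^{-s}\ge\tfrac14(4e^3)^{-s}s^{\nu s/2}n^{-1/2}.
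\end{equation}

\medskip
\noindent\textbf{Step 3: the two laws are close.}
Reveal $Z$ for every patient with a measurement. The record can then be
generated, by the same mechanism under both laws, from $A$ and, for measured
patients, from $Z$ and $O$. Here $O=(M,W)$ under Model~1 and $O=(T,W)$ under
Model~2. The probability of having no measurement is the same under both laws.

Let $f_u(o)$ be the sub-density of $O$ on $\{M\ge1\}$ given $U=u$. Writing
$Q_u(w)$ for the Bernoulli product probability and $\lambda=\lambda(u)$, it is
\[
 f_u(k,w)=\frac{e^{-\lambda}\lambda^k}{k!}\,Q_u(w),\quad k\ge1,
 \qquad\text{or}\qquad
 f_u(t,w)=\lambda e^{-\lambda t}Q_u(w),\quad 0\le t\le1 .
\]
The chi-square divergence for one patient's augmented data is
\[
 \chi^2=\int\frac{[\E\{\sigma(U)f_U(o)\}]^2}{\E f_U(o)}\,do,
\]
where the integral includes sums over discrete coordinates.

Because there is at least one measurement, $f_u(o)$ contains a factor
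$\lambda(u)$. Thus $h_u(o)=f_u(o)/\lambda(u)$ extends to an entire,
$2\pi$-periodic function of $u$. Moving the contour from the real axis to height
$y$ gives
\[
 |\E\{\sigma(U)f_U(o)\}|
 \le\tfrac12\big|\E\{e^{isFU}h_U(o)\}\big|
 \le\tfrac12\Gamma^{-s}\,\E|h_{U+iy}(o)| .
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:chi}
 \chi^2\le\tfrac14\Gamma^{-2s}\sup_{u\in\mathbb R}
 \int\frac{|h_{u+iy}(o)|^2}{f_u(o)}\,do .
\end{equation}
The last integral is the product of a panel factor and a factor for $M$ or $T$.
To bound them we use $|\cos(t+ix)-\cos t|\le e^x-1$, for real $t$ and $x\ge0$.

Since $p_k(u)\{1-p_k(u)\}\ge3/16$, the panel factor is
\[
 \prod_{k=1}^K\Big[1+\frac{|p_k(u+iy)-p_k(u)|^2}{p_k(u)\{1-p_k(u)\}}\Big]
 \le\exp\{K(e^y-1)^2/3\}\le e^{Ky^2}\le e^s,
\]
where the last two steps use \eqref{eq:y}.

For the other factor, put $z=\lambda(u+iy)$, so that
$|z-\lambda|\le\Gamma/F=s^{\nu/2}$. Recall that $\lambda\ge1/2$. Under Model~1
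the factor is
\[
 e^{\lambda-2\operatorname{Re}z}\sum_{k\ge1}\frac{|z|^{2k-2}}{k!\,\lambda^k}
 \le\frac1\lambda\exp\Big(\frac{|z-\lambda|^2}\lambda\Big)\le2e^{2s}.
\]
Under Model~2 it is
\[
 \frac1\lambda\int_0^1e^{(\lambda-2\operatorname{Re}z)t}\,dt
 \le2e^{2|z-\lambda|}\le2e^{2s}.
\]
Substituting in \eqref{eq:chi} and using \eqref{eq:Gamma} gives
$n\chi^2\le n\Gamma^{-2s}e^{3s}\le e^{-3s}$. Consequently
$\tau\le\frac12\{\exp(n\chi^2)-1\}^{1/2}\to0$.

\medskip
\noindent\textbf{Step 4: conclusion.}
By Step~1 and \eqref{eq:gap}, the minimax risk and the minimax expected length
are both at least
\[
 n^{-1/2}\exp\big[\{(1-\kappa)\nu/2-o(1)\}\,r\log r\big].
\]
Since $\kappa$ was arbitrary, this matches Section S4 and proves (b) and (c).

Finally, $r$ is bounded exactly when $\liminf_n\log K/\log n>0$. Otherwise
$r\to\infty$ along a subsequence, on which (b) gives
$\sqrt n\,\mathcal R_\nu(n,K)\to\infty$. This proves the stated equivalence.
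\qed

\end{document}
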